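\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bit}{bit}

\title{Size and Energy Limits of Noisy Feedforward Threshold Networks for Almost All Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedforward network of noiseless threshold neurons needs $\Theta(\sqrt{2^n/n})$ neurons to compute a typical boolean function of $n$ inputs. We ask how many neurons, and how much energy, are needed when each neuron independently flips its output with a probability $\epsilon$ that is set by its energy. For $2^{-n}\le\epsilon\le 1/n$ and fixed reliability, we show that the answer for almost all functions is $\Theta(\sqrt{2^n/\log(1/\epsilon)})$ neurons. For larger $\epsilon$, up to a small constant, our bounds differ by a factor $O(\sqrt{\log n})$. The lower bound allows arbitrary real weights, depth, and feedforward connections. Constant noise thus forces a redundancy of $\Omega(\sqrt{n/\log n})$ on almost all functions, whereas constant redundancy is known to suffice for gates of bounded fan-in. For exponential and polynomial energy-failure functions under which an unpowered neuron is a fair coin, a multilayer perceptron with one operating point per layer needs energy $\Omega(2^{n/2}/\sqrt{\log n})$ for almost all functions, and a single operating point achieves $O(2^{n/2})$. The lower bounds come from a randomized description of an arbitrary noisy network that spends few bits on each weight and reproduces its output distribution on average.
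\end{abstract}

\section{Introduction}
A designer of low-power inference hardware can spend a given energy budget on a few dependable neurons or on many undependable ones. Chatterjee and Varshney \cite{CV} formalized this choice by attaching an energy-failure function to von Neumann's model of noisy computation \cite{vN}. They bounded the energy of a multilayer perceptron in two settings, one with a common operating point for all neurons and one with an operating point for each layer. Their bounds express that information must be able to travel from each input to the output. They depend on the architecture, and they are the same for a simple function as for a complicated one.

A network must also store the function it computes, and it does so in its weights. Without noise, the cost of storage is classical. Nechiporuk \cite{Nec} and Lupanov \cite{Lup} showed that $N=\Theta(\sqrt{2^n/n})$ threshold neurons are necessary for almost all $n$-input functions and sufficient for all of them. Such a network has $O(N^2)$ synapses, so each synapse holds on the order of $\log N$ bits of the truth table.

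Here we ask how much of this information can still be read out through noisy neurons. In other words, \emph{how many neurons, and how much energy, does a typical function require?} The weights are not corrupted in this model, so it is not evident that anything is lost. For gates of bounded fan-in only a constant factor is lost: Pippenger \cite{Pip85} showed that $O(2^n/n)$ noisy gates compute any function, which is the noiseless order of growth. We find that neurons behave differently.

\subsection{Contributions}
For almost all functions and all $\epsilon\in[2^{-n},1/2]$, a network of $\epsilon$-noisy threshold neurons needs
\[
\Omega\left(\sqrt{2^n/\log(n/\epsilon)}\right)
\]
neurons (Theorem~\ref{thm:lower}). This holds for every feedforward topology, even if the error is only required to stay below a constant $\delta<1/2$ on average over the inputs. Conversely, for $\epsilon\in[2^{-n},1/4]$, a multilayer perceptron with $O(\sqrt{2^n/\log(1/\epsilon)})$ neurons computes any function with error $O(\sqrt\epsilon)$ on every input (Theorem~\ref{thm:upper}). The bounds match when $\epsilon\le1/n$, and in that range a synapse is worth $\Theta(\log(1/\epsilon))$ bits. For small constant $\epsilon$ a gap of $\sqrt{\log n}$ remains, which we have not closed.

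We then turn to energy. For homogeneous neurons with an exponential or stretched exponential energy-failure function, we determine the minimum energy for almost all functions up to constant factors when $2^{-n/3}\le\delta\le1/n$ (Corollary~\ref{cor:device}). In the exponential case it is $\Theta(2^{n/2}\sqrt{\log(1/\delta)})$. For fixed $\delta$ and energy-failure functions that decay from $1/2$ at most exponentially, we show that tuning each layer of a perceptron separately saves at most a factor $O(\sqrt{\log n})$ for almost all functions (Theorem~\ref{thm:energy}). The same theorem gives bounds for arbitrary allocations to individual neurons.

The main work is in the lower bound. It is tempting to round the weights to the noise level and count the rounded networks. However, rounding changes the decisions of many neurons on each input, in a pattern that need not resemble independent noise, and the network is only promised to tolerate independent noise. Moreover, later neurons see the faults of earlier ones and may cancel them, so some weighted sums carry almost no noise. We instead give each neuron a short description that abstains near the threshold, and give a few randomly chosen neurons a long description. We then reweight the noise so that a neuron with a short description never has to abstain. The reweighting is unbiased, so on average the network sees the noise it was designed for (Proposition~\ref{prop:compress}).

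\subsection{Related Work}
The energy bounds of \cite{CV} rest on the information propagation method of \cite{Pip88,ES}. Zhou et al.\ \cite{Zhou} develop this method for layers of noisy binary neurons and bound the number of neurons in terms of depth, noise, and reliability. Fault-tolerant threshold circuits are studied in \cite{Hajnal,Reischuk}. Barcelo et al.\ \cite{Barcelo} show that almost all functions need exponential energy in logic circuits with heterogeneous supply voltages. For noisy threshold networks computing a typical function, we know of no earlier lower bound of larger order than the noiseless one.

The logarithmic factor in the capacity of noiseless networks is well studied \cite{BH,Maass,BV}. The idea that tolerance to noise should permit short descriptions appears in \cite{HvC,Arora}, where the network is trained or assumed to be stable under the relevant perturbations. The closest result to our compression bound is due to Fathollah Pour and Ashtiani \cite{FA}, who cover sigmoid layers with unbounded weights in total variation when Gaussian noise is added. Their bound spends a number of bits per weight that is logarithmic in the layer width. That is the factor we must remove.

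Several of our tools have precedents. Lemma~\ref{lem:inverse} is a coarse inverse Littlewood--Offord statement in the spirit of \cite{TV09}, and Lemma~\ref{lem:distance} follows an argument of \cite{TV06}. Predictors that may abstain go back to \cite{RS}. Splitting a measure along a martingale is the principle behind localization schemes \cite{CE}. In the construction, the idea of reading several bits from the position of a matching weight comes from the noiseless constructions \cite{Lup,Maass}.

\section{Models}
\subsection{Feedforward Neural Networks}
Signals take values $\pm1$. A \emph{threshold function} of $z$ equals $+1$ if $\ip{w}{z}>b$ and $-1$ otherwise, for arbitrary real $w$ and $b$. A \emph{network} is a sequence of neurons. Neuron $j$ evaluates a threshold function $h_j$ of the input $x\in\{\pm1\}^n$ and the earlier outputs $y_1,\dots,y_{j-1}$. Its output $y_j$ is this value, flipped with probability $\epsilon_j\in[0,1/2]$ independently of everything else. The last neuron gives the output of the network, and the input is noiseless.

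A network is \emph{layered}, or a multilayer perceptron, if its first layer reads only $x$ and every other layer reads only the layer before it. It is \emph{homogeneous} if all neurons have the same operating point.

\begin{definition}
A network is \emph{$\delta$-reliable} for $f$ if, for every $x$, its output differs from $f(x)$ with probability at most $\delta$. Its \emph{average error} is this probability for a uniformly random $x$.
\end{definition}

A statement holds for \emph{almost all} $f$ if the fraction of $n$-input functions for which it fails tends to zero. Throughout, $n$ is sufficiently large, norms and distances are Euclidean, and $C$ denotes absolute constants whose value may change between occurrences.

\subsection{Energy-Failure Functions}
Following \cite{CV}, a neuron that consumes energy $e_j$ fails with probability $\epsilon_j=\chi(e_j)$, where $\chi$ is positive and decreases to zero. The energy of the network is $E=\sum_je_j$. The families considered in \cite{CV} are the stretched exponentials $\chi(t)=\epsilon_0\exp(-\kappa t^\beta)$ with $0<\beta\le1$, which include the exponential, and the polynomials $\chi(t)=\epsilon_0(1+t)^{-\kappa}$. We take $\epsilon_0\le1/2$.

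In Sec.~\ref{sec:het} we assume that, for some constant $\kappa$, every permitted energy $t$ satisfies
\begin{equation}\label{eq:chi}
\tfrac12\exp(-\kappa t)\le\chi(t)\le\tfrac12 .
\end{equation}
This holds for the exponential and polynomial families with $\epsilon_0=1/2$. It holds for all of the above families if each neuron must consume at least some fixed positive energy.

\section{Preliminaries}
\subsection{Covering Threshold Functions}
Threshold functions whose weight vectors lie in a fixed subspace of dimension $v$ form a class of VC dimension at most $v+1$. The packing bound for VC classes \cite{Haussler} therefore gives the following.

\begin{lemma}\label{lem:vc}
For any probability measure $\nu$ and any $\zeta\in(0,1/2]$, this class can be partitioned into at most $(1/\zeta)^{C(v+1)}$ cells so that two functions in one cell differ with $\nu$-probability at most $\zeta$.
\end{lemma}

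\subsection{Concentrated Linear Forms}
The outputs of noisy neurons are dependent, but each is hard to predict from the earlier ones. We use a variant of the sources of Santha and Vazirani \cite{SV}.

\begin{definition}
Let $0<\theta\le1/2$. A probability measure $\mu$ on $\{\pm1\}^r$ is a \emph{$(\theta,d)$-source} if, for all $i$ outside a fixed set of at most $d$ exceptional indices, $\mu(y_i=1\mid y_1,\dots,y_{i-1})\in[\theta,1-\theta]$ almost surely.
\end{definition}

\begin{lemma}\label{lem:distance}
Let $z\in\{\pm1\}^m$ have independent coordinates with $\Pr(z_i=1)\in[\theta,1-\theta]$. Let $H$ be a subspace of codimension at least $r$, where $\theta r\ge400$. Then
$\Pr(\dist(z,H)<\frac12\sqrt{\theta r})\le4\exp(-\theta r/64)$.
\end{lemma}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

The next lemma says that the linear forms which are concentrated under a source, even after it is reweighted, lie near a short list of small subspaces. Inequalities between measures are pointwise.

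\begin{lemma}\label{lem:inverse}
Let $\pi$ be a probability measure on $\{\pm1\}^r$ with $\pi\le\exp(D)\mu$ for a $(\theta,d)$-source $\mu$. Let $p\in(0,1)$, and suppose that
\begin{equation}\label{eq:room}
r>2d\quad\mbox{and}\quad\theta d\ge128\left(D+\ln\tfrac1p\right)+400 .
\end{equation}
There is a nonempty family $\mc F$ of at most $(C/(p^2\theta))^r$ subspaces of $\R^r$, each of dimension at most $2d+1$, with the following property. If $\tau>0$ and $\dist(u,F)>\tau$ for all $F\in\mc F$, then
\[
\pi\left(|\ip uy-b|\le\tau\right)\le p\quad\mbox{for every }b\in\R .
\]
\end{lemma}
\begin{IEEEproof}
Consider $2r\times r$ matrices with entries $\pm1$. Call a column \emph{bad} if its distance from the span of the all-ones vector $\mathbf1$ and the earlier columns is less than $\frac12\sqrt{\theta r}$. Call the matrix \emph{regular} if it has at most $2d$ bad columns.

First draw the rows independently from $\mu$. Given the earlier columns, the entries of a non-exceptional column are independent, with probabilities in $[\theta,1-\theta]$, and the span in question has codimension at least $r$. By Lemma~\ref{lem:distance}, the column is bad with conditional probability at most $4\exp(-\theta r/64)$. A matrix that is not regular has more than $d$ bad non-exceptional columns. This has probability at most
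\[
2^r\left(4\exp(-\theta r/64)\right)^d\le8^r\exp(-\theta rd/64).
\]
If the rows are drawn from $\pi$ instead, the bound is multiplied by $\exp(2rD)$. By \eqref{eq:room}, the result is at most $p^{2r}/2$.

Call $S\subseteq\{\pm1\}^r$ \emph{heavy} if $\pi(S)>p$. A matrix drawn from $\pi$ is regular and has all its rows in a given heavy set with probability at least $p^{2r}/2$. Among $T=\lceil2^{r+1}p^{-2r}\rceil$ independent matrices, none does so with probability at most $\exp(-2^r)$. There are at most $2^{2^r}$ heavy sets. Hence there is a collection of at most $T$ regular matrices such that every heavy set contains all the rows of one of them. The collection is nonempty, since the whole cube is heavy.

Fix a matrix $Z$ in the collection. Put $A=(2r)^{-1/2}\Pi Z$, where $\Pi$ projects onto $\mathbf1^\perp$, and let $s_1\ge\dots\ge s_r$ be the singular values of $A$. Then $\sum_is_i^2\le r$. Choose $k=r-2d$ columns that are not bad. By Gram--Schmidt, the corresponding columns of $A$ have Gram determinant at least $(\theta/8)^k$. Eigenvalue interlacing gives $\prod_{i\le k}s_i^2\ge(\theta/8)^k$.

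Use the right singular vectors as coordinates, and let $F_0$ be the span of the last $2d$ of them. In the ellipsoid $\{u\in F_0^\perp:\sum_{i\le k}s_i^2u_i^2\le1\}$ take a maximal set $Q$ of points at mutual distances greater than $1$. Put $t_i=\min(s_i,1)$. The balls of radius $1/2$ in $F_0^\perp$ around these points are disjoint and lie in $\{\sum_{i\le k}t_i^2u_i^2\le9/4\}$. Comparing volumes and using $\max(s,1)\le\exp(s^2)$,
\[
|Q|\le\frac{3^k}{\prod_{i\le k}t_i}=3^k\prod_{i\le k}\frac{\max(s_i,1)}{s_i}\le3^k\exp(r)\left(\frac8\theta\right)^{k/2}\le\left(\frac{24}{\sqrt\theta}\right)^r .
\]
Let $\mc F$ consist of the subspaces $F_0+\R v$, over all $Z$ in the collection and all $v\in Q$. It has the stated size.

To check the property, scale so that $\tau=1$. If the slab $\{y:|\ip uy-b|\le1\}$ is heavy, it contains the rows of some $Z$ in the collection. Then $\|Au\|\le(2r)^{-1/2}\|Zu-b\mathbf1\|\le1$. So the projection of $u$ onto $F_0^\perp$ lies in the ellipsoid, within distance $1$ of some $v\in Q$. This gives $\dist(u,F_0+\R v)\le1$.
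\end{IEEEproof}

\section{Description Length of Noisy Networks}
In this section $\zeta=4^{-n}$.

\subsection{Describing One Neuron}
Suppose that a neuron reads $x$ and a vector $y\in\{\pm1\}^r$ whose law on input $x$ is $\pi_x$. Let $\nu$ be the joint law of $(x,y)$ for uniform $x$. We give a long description, and a short one that may abstain by returning $*$.

\begin{lemma}\label{lem:lists}
(a) There is a \emph{long list} of at most $\exp(Cn(r+n))$ functions such that every threshold function $h(x,y)$ has a member $h'$ with $\nu(h'\ne h)\le\zeta$.

(b) Suppose that every $\pi_x$ satisfies the hypotheses of Lemma~\ref{lem:inverse} with the same $\theta,d,p$. There is a \emph{short list} of at most
\[
\exp\left(Cr\ln\frac n{p\theta}+Cn(d+n)\right)
\]
functions $\Gamma(x,y)\in\{+1,-1,*\}$, each satisfying
\begin{equation}\label{eq:abstain}
\pi_x(\Gamma=*)\le p\quad\mbox{for every }x,
\end{equation}
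such that every threshold function $h(x,y)$ has a member $\Gamma$ with $\nu(\Gamma=-h)\le\zeta$.
\end{lemma}
\begin{IEEEproof}
Part (a) follows from Lemma~\ref{lem:vc}. For (b), let $\mc F$ be the union over $x$ of the families from Lemma~\ref{lem:inverse}. Let $\mc G$ be the set of points of the grid $(n\sqrt r)^{-1}\mathbb Z^r$ of norm at most $2$. A volume comparison gives $|\mc G|\le(Cn)^r$.

A pair of threshold functions $(h^{(1)},h^{(2)})$ defines a function $\Gamma$ that takes their common value where they agree and is $*$ elsewhere. For $F\in\mc F$ and $g\in\mc G$, let $\mc C(F,g)$ be the class obtained from pairs whose weights on $y$ lie in $F+\R g$. The weights on $x$ are unrestricted. Applying Lemma~\ref{lem:vc} to both members of the pair, we partition $\mc C(F,g)$ into at most $\exp(Cn(d+n))$ cells within which functions differ with $\nu$-probability at most $\zeta/2$. From each cell that contains a function satisfying \eqref{eq:abstain}, put one such function on the list. The list has the stated size.

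It remains to find, for a given $h$, a function $\Gamma$ in some $\mc C(F,g)$ that satisfies \eqref{eq:abstain} and $\nu(\Gamma=-h)\le\zeta/2$. Let $h$ test whether $\ip wy+\ip{w'}x>b$, and put
\[
\sigma=\min_{F\in\mc F}\dist(w,F).
\]
If $\sigma=0$, use the pair $(h,h)$. Otherwise write $w=v+\sigma\xi$, with $v$ in a nearest subspace $F$ and $\|\xi\|=1$. Round the coordinates of $\xi$ independently and without bias to neighboring grid values. The resulting point $g$ has $\|g-\xi\|\le1/n$, so $g\in\mc G$. For each fixed $y$, Hoeffding's inequality gives
\[
\Pr\left(|\ip{g-\xi}y|\ge\tfrac12\right)\le2\exp(-n^2/2)\le\zeta/2 .
\]
By averaging, we may fix $g$ so that this event has $\nu$-probability at most $\zeta/2$.

Put $u=v+\sigma g$. Define $\Gamma$ by the two functions that compare $\ip uy+\ip{w'}x$ with $b-\sigma/2$ and with $b+\sigma/2$. Whenever $|\ip{u-w}y|<\sigma/2$, the value of $\Gamma$ is $h$ or $*$. Hence $\nu(\Gamma=-h)\le\zeta/2$. For fixed $x$, abstention requires $\ip uy$ to lie in an interval of half-length $\sigma/2$. By the minimality of $\sigma$, the distance from $u$ to \emph{every} member of $\mc F$ is at least $\sigma-\sigma/n>\sigma/2$. Lemma~\ref{lem:inverse} now gives \eqref{eq:abstain}.
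\end{IEEEproof}

\subsection{Describing the Whole Network}
We treat two situations together. In the \emph{general case}, all neurons form a single \emph{stage}, and we put $I_j=\{1,\dots,j-1\}$. In the \emph{layered case}, the network is layered, the stages are its layers, and $I_j$ is the layer preceding that of $j$ (empty for the first layer). In both cases neuron $j$ reads only $x$ and the outputs in $I_j$.

Call integers $N,d$ and numbers $\theta_j\in(0,1/2]$ \emph{valid parameters} for the network if:
\begin{itemize}
\item the network has at most $N$ neurons, $2^{n/3}\le N\le2^n$, and $N/n\le d\le N$;
\item $\theta_j$ is constant on each stage, and all but at most $d$ neurons $i\in I_j$ have $\epsilon_i\ge\theta_j$.
\end{itemize}
For valid parameters define
\begin{equation}\label{eq:Phi}
\Phi=Ndn+\sum_j|I_j|\ln\frac n{\theta_j}.
\end{equation}
A \emph{table} is a map $q:\{\pm1\}^n\to[0,1]$. The table $q_0$ of a network lists its probabilities of returning $+1$.

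\begin{proposition}\label{prop:compress}
There is a decoder, depending only on $n$, that maps bit strings to tables and has the following property. For every network with valid parameters, there is a random string of expected length at most $C\Phi$ whose table $q$ satisfies
\[
2^{-n}\sum_x|\Ex q(x)-q_0(x)|\le3\cdot2^{-n}.
\]
\end{proposition}
\begin{IEEEproof}
Round each $\epsilon_j$ up to a multiple of $\zeta$. This moves each $q_0(x)$ by at most $N\zeta\le2^{-n}$, and from now on we work with the rounded network. Round each $\theta_j$ down to a power of two, which changes $\Phi$ by at most a constant factor. The string begins with a header of $O(Nn)$ bits. It gives the case, the stages, $d$, the $\epsilon_j$, and the $\theta_j$, where a value $\theta_j<2^{-n/4}$ is only flagged as such.

\emph{Encoding.} The neurons are processed in order. Before neuron $j$, the encoder and decoder hold, for each $x$, a probability measure $\pi_x$ on $(y_1,\dots,y_{j-1})$. They also hold a number $D$, which is reset to zero when a stage begins. Write $r=|I_j|$, $\theta=\theta_j$, and $p=(\theta/n)^3$. Lemma~\ref{lem:lists} is applied to the marginals of the $\pi_x$ on $I_j$. Both parties take the first list of minimum size, in a fixed order, that has the stated properties. There are two kinds of step.
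\begin{itemize}
\item \emph{Plain step}, used if $r\le2d$, or $\theta<2^{-n/4}$, or $D>\theta d/256$. The encoder writes the index of an approximation $h'$ to $h_j$ in the long list. The \emph{surrogate} for neuron $j$ is $h'$.
\item \emph{Split step}, used otherwise. The encoder picks approximations $\Gamma$ and $h'$ to $h_j$ from the short and long lists, and writes the index of $\Gamma$. Define
\[
\pi_x^-=\pi_x(\,\cdot\mid\Gamma\ne*),\qquad\pi_x^+=\frac{\pi_x-(1-p)\pi_x^-}p .
\]
By \eqref{eq:abstain}, these are probability measures, and
\begin{equation}\label{eq:split}
\pi_x=(1-p)\pi_x^-+p\pi_x^+,\qquad\pi_x^-\le\frac{\pi_x}{1-p},\qquad\pi_x^+\le\frac{\pi_x}p .
\end{equation}
The encoder tosses one coin, common to all $x$, with heads probability $p$, and writes the outcome. On tails, each $\pi_x$ is replaced by $\pi_x^-$, the surrogate is $\Gamma$ with $*$ read as $+1$, and $D$ increases by $\ln\frac1{1-p}$. On heads, the encoder also writes the index of $h'$, each $\pi_x$ is replaced by $\pi_x^+$, the surrogate is $h'$, and $D$ increases by $\ln\frac1p$.
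\end{itemize}
After either step, each $\pi_x$ is extended by a coordinate $y_j$, equal to the value of the surrogate flipped with probability $\epsilon_j$. At the end, $q(x)$ is the $\pi_x$-probability that the last coordinate is $+1$. Strings that cannot be parsed in this way are decoded arbitrarily.

\emph{The short list exists.} We check by induction the hypotheses of Lemma~\ref{lem:inverse} at a split step. In the general case, \eqref{eq:split} gives $\pi_x\le\exp(D)\mu_x$, where $\mu_x$ is the law obtained by running the noisy surrogates with no reweighting. This law is a $(\theta,d)$-source.

In the layered case, let $j$ lie in layer $\ell\ge2$. The step for a neuron $i$ multiplies $\pi_x$ by a function of the coordinates in $I_i$. So all reweightings made before stage $\ell$ depend only on layers up to $\ell-2$. At the start of stage $\ell$, conditionally on those layers, the outputs $y_i$ of layer $\ell-1$ are therefore independent, and each equals $+1$ with probability $\epsilon_i$ or $1-\epsilon_i$. Their marginal law is a mixture of $(\theta,d)$-sources with a common exceptional set, so it is itself a $(\theta,d)$-source. By \eqref{eq:split}, the steps of stage $\ell$ multiply this marginal by at most $\exp(D)$.

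In both cases $r>2d$ and $128D\le\theta d/2$. Also $\theta d\ge2^{n/12}/n$, while $\ln(1/p)=O(n)$. Thus \eqref{eq:room} holds.

\emph{Length.} Each step increases $D$ by at most $p(1+\ln\frac1p)$ in expectation. If $\theta\ge2^{-n/4}$, Markov's inequality and $d\ge N/n$ give, at any given step,
\[
\Pr\left(D>\frac{\theta d}{256}\right)\le\frac{256Np(1+\ln\frac1p)}{\theta d}\le\frac{256\,\theta^2(1+3\ln\frac n\theta)}{n^2}\le\frac1n .
\]
Since $d\ge n$, an index in the short list takes $O(r\ln\frac n\theta+nd)$ bits. An index in the long list takes $O(n(r+n))$ bits. This is within the same bound if $r\le2d$ or $\theta<2^{-n/4}$. Otherwise the long list is used with probability at most $p+1/n\le2/n$, at an expected cost of $O(r+n)$ bits. Summing over the neurons gives expected length $O(\Phi)$.

\emph{Accuracy.} Let $K_j$ be the Markov kernel that appends $y_j$ according to the true noisy neuron. Condition on everything before step $j$, and suppose this is a split step. By \eqref{eq:split},
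\[
\pi_xK_j=(1-p)\pi_x^-K_j+p\pi_x^+K_j .
\]
The expected new measure is the same expression with $h_j$ replaced by $\Gamma$ in the first term and by $h'$ in the second. As $\pi_x^-$ gives no mass to abstentions, the total variation distance between the two is at most
\[
(1-p)\pi_x^-(\Gamma=-h_j)+p\pi_x^+(h'\ne h_j)\le\pi_x(\Gamma=-h_j)+\pi_x(h'\ne h_j).
\]
The average of this over $x$ is at most $2\zeta$. For a plain step the corresponding average is at most $\zeta$.

Let $\Delta_j$ be the average over $x$ of the total variation distance between $\Ex\pi_x$ after step $j$ and the true law of $(y_1,\dots,y_j)$. Total variation is convex and does not increase under a Markov kernel, so $\Delta_j\le\Delta_{j-1}+2\zeta$. The final distance is at most $2N\zeta\le2\cdot2^{-n}$. Adding the initial rounding error completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
For each $\delta<1/2$ there is $c>0$ such that, for almost all $f$, every network with average error at most $\delta$ has $\Phi\ge c2^n$ for all valid parameters.
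\end{lemma}
\begin{IEEEproof}
Put $\gamma=(\frac12-\delta)/3$. The error of a table $q$ is $2^{-n}\sum_x|q(x)-\frac{1+f(x)}2|$, which is affine in $q$. For fixed $q$ and uniformly random $f$, it is an average of $2^n$ independent variables in $[0,1]$ with mean $1/2$. So it is at most $\frac12-\gamma$ with probability at most $\exp(-2\gamma^22^n)$. By a union bound, for almost all $f$, no string of length at most $\gamma^22^n$ decodes to a table with error at most $\frac12-\gamma$.

Fix such an $f$ and a network for it. The random table of Proposition~\ref{prop:compress} has expected error at most $\delta+3\cdot2^{-n}\le\frac12-2\gamma$. By Markov's inequality, its error is at most $\frac12-\gamma$ with probability at least $2\gamma$. The expected length of the string is therefore at least $2\gamma^32^n$.
\end{IEEEproof}

\section{Networks from Homogeneous Neurons}
\subsection{Minimum Number of Neurons}
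\begin{theorem}\label{thm:lower}
For each $\delta<1/2$ there is $c>0$ such that the following holds for almost all $f$. For every $\epsilon\in[2^{-n},1/2]$, a network with failure probabilities in $[\epsilon,1/2]$ and average error at most $\delta$ has at least
\[
c\sqrt{\frac{2^n}{\ln(n/\epsilon)}}
\]
neurons. With no lower limit on the failure probabilities, it has at least $c\sqrt{2^n/n}$ neurons.
\end{theorem}
\begin{IEEEproof}
Let the network have $N_0$ neurons. We may assume $N_0\le2^n$. Use the general case with $N=\max(N_0,\lceil2^{n/3}\rceil)$, $d=\lceil N/n\rceil$, and $\theta_j=\epsilon$. Then $\Phi=O(N^2\ln(n/\epsilon))$, and Lemma~\ref{lem:count} gives the first bound for $N$. That bound exceeds $\lceil2^{n/3}\rceil$, so $N=N_0$. The last statement, which is the classical counting bound, follows in the same way from $d=N$ and $\theta_j=1/2$.
\end{IEEEproof}

\subsection{A Layered Construction}
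\begin{theorem}\label{thm:upper}
For every $\epsilon\in[2^{-n},1/4]$, every $n$-input function has a $C\sqrt\epsilon$-reliable layered network with at most $C\sqrt{2^n/\ln(1/\epsilon)}$ neurons, each failing with probability $\epsilon$.
\end{theorem}
\begin{IEEEproof}
We use values $0,1$, which is an affine change of variables, and write $[\,\cdot\,]$ for an indicator. If a neuron should output $z$ and does output $y$, then its \emph{debiased output} $(y-\epsilon)/(1-2\epsilon)$ has mean $z$ and variance $O(\epsilon)$. All comparisons of integers below use half-integer thresholds, so they tolerate a total error smaller than $1/2$.

Let $k$ be the largest power of two not exceeding $\max\{1,\frac1{100}\log_2\frac1\epsilon\}$, and let $K=2^k$. Then $k=\Theta(\ln\frac1\epsilon)$, $K\le2\epsilon^{-1/100}$, and $K\le2^{n/100}$. Split the input as $x=(b,l,a,g)$, where the four parts take $K$, $k$, $A$, and $G$ values. Choose the split so that $A$ and $GK$ are both within a factor two of $\sqrt{2^n/k}$. Let $W(a,g,b)\in\{0,\dots,K-1\}$ be the word whose $l$th bit is $f(b,l,a,g)$. The network has $O(n)$ layers and four components.

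\emph{1) Copies of the input.} Cut $x$ into ten fields of at most $\lceil n/10\rceil$ bits, with $b$ inside the first. Call a function of $x$ \emph{simple} if it is a sum of ten functions, one of each field, each bounded in absolute value by $2^{0.03n}$. For each field and each of its values, every layer but the last has a bundle of $\lceil2^{0.3n}\rceil$ neurons that should indicate whether the field has this value. In the first layer these neurons compute conjunctions of input literals.

Let $\mc B$ be the event that in every such bundle the fraction of failing neurons is within $2^{-0.14n}$ of $\epsilon$. By Hoeffding's inequality, $\Pr(\mc B)\ge1-2^{-n}\ge1-\epsilon$. On $\mc B$, the average debiased output of a bundle is within $2\cdot2^{-0.14n}$ of its indicator. A layer has at most $20\cdot2^{0.1n}$ bundles. Hence every simple function is given, to within $40\cdot2^{-0.01n}\le1/10$, by an affine function of the layer. The indicators are themselves simple, so the next layer can recompute them. We condition on $\mc B$ from now on. This does not affect the failures of the other neurons.

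\emph{2) Look-ups.} For a bit string $\alpha$ of the same length as $a$, let $s_\alpha$ be the number of fields whose contribution to the inner product $\alpha\cdot a$ is odd. This function is simple. For every $\alpha$, layers 2 and 3 each contain the ten neurons $[s_\alpha\ge i]$, $1\le i\le10$. Since
\[
(-1)^{\alpha\cdot a}=1+2\sum_{i=1}^{10}(-1)^i[s_\alpha\ge i],
\]
their debiased outputs give independent unbiased estimates of the $A$ characters, each of variance $O(\epsilon)$. Any function $v(a)$ with values in $[0,K]$ is a linear combination of characters whose squared coefficients sum to at most $K^2$. By Chebyshev's inequality, an affine function of layer 2, or of layer 3, gives $v(a)$ to within $1/10$ except with probability $O(K^2\epsilon)$. We call this a look-up. It uses weights but no further neurons.

\emph{3) Storage.} For each $(a,g)$, list the values of $b$ as $b_0(a,g),\dots,b_{K-1}(a,g)$ in nondecreasing order of $W(a,g,\cdot)$. Let $t_w(a,g)$ be the number of them whose word is less than $w$. For each value $g'$ of $g$ there is a group of fewer than $3K$ neurons. Its neurons in layer 3 use look-ups and the simple function $b$ to compute
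\[
U_i=[b_i(a,g')\ge b],\qquad U_i'=[b_i(a,g')\ge b+1],\qquad0\le i<K .
\]
Then $\rho=\sum_ii(U_i-U_i')$ is the position of $b$ in the list. The neurons of the group in layer 4 use look-ups to compute
\[
V_w=[\rho\ge t_w(a,g')]=[W(a,g',b)\ge w],\qquad1\le w<K .
\]
Bit $l'$ of the word is the telescoping sum
\begin{equation}\label{eq:bit}
\sum_{w=1}^{K-1}\left(\bit_{l'}(w)-\bit_{l'}(w-1)\right)V_w .
\end{equation}
Only the group $g'=g$ needs to be right. It involves $O(K)$ look-ups and $O(K)$ neurons, so it is right except with probability $O(K^3\epsilon)=O(\sqrt\epsilon)$.

\emph{4) Selection.} Take a complete binary tree whose $Gk$ leaves are the addresses $(g',l')$ and whose nodes are their prefixes. For a node $v$, let $m_v(x)$ be the number of fields in which $(g,l)$ disagrees with the prefix $v$. It vanishes exactly on the path from the leaf $(g,l)$ to the root. Both $Km_v$ and $2nm_v$ are simple.

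A leaf $v=(g',l')$ has one neuron in layer 5, which tests whether the sum \eqref{eq:bit} for group $g'$, minus $Km_v$, exceeds $1/2$. A node $v$ of height $s\ge1$ has $s+1$ neurons in layer $5+s$, except that the root has only one. Each tests whether the sum of the $2s$ outputs of the two children, minus $2nm_v$, exceeds $s/2$.

Off the path, every test returns $0$ whatever the lower neurons do. On the path, suppose that the tests at height $s-1$ return $f(x)$. If fewer than $s/2$ of the $2s$ child neurons fail, their sum is at least $(s+1)/2$ when $f(x)=1$ and at most $(s-1)/2$ when $f(x)=0$. So the tests at height $s$ also return $f(x)$. The selection therefore fails with probability at most $\epsilon+\sum_{s\ge1}4^s\epsilon^{s/2}$, which is $O(\sqrt\epsilon)$ for $\epsilon\le1/64$. For larger $\epsilon$ the reliability claim is vacuous once $C\ge8$.

The four components have $O(n2^{0.4n})$, $O(A)$, $O(GK)$, and at most $\sum_{s\ge0}(s+1)2^{-s}Gk=4Gk$ neurons. The total is $O(\sqrt{2^n/k})$.
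\end{IEEEproof}

\begin{remark}
Fix $\delta\in(0,1/2)$. For $2^{-n}\le\epsilon\le1/n$, the two theorems show that the smallest $\delta$-reliable network of $\epsilon$-noisy neurons has $\Theta(\sqrt{2^n/\ln(1/\epsilon)})$ neurons for almost all $f$. In this range, the noiseless order $\sqrt{2^n/n}$ is attained only when $\epsilon$ is exponentially small in $n$.
\end{remark}

\subsection{Energy Bounds for Device Technologies}
\begin{corollary}\label{cor:device}
Fix $\chi(t)=\epsilon_0\exp(-\kappa t^\beta)$ with $0<\beta\le1$ and $\epsilon_0\le1/2$. For almost all $f$ and all $\delta\in[2^{-n/3},1/n]$, the minimum energy of a homogeneous $\delta$-reliable network is
\[
\Theta\left(2^{n/2}\left(\ln\tfrac1\delta\right)^{1/\beta-1/2}\right).
\]
\end{corollary}
\begin{IEEEproof}
A neuron with failure probability $\epsilon\le1/n$ consumes energy $\Theta((\ln\frac1\epsilon)^{1/\beta})$. For the upper bound, apply Theorem~\ref{thm:upper} with $\epsilon=(\delta/C)^2$. For the lower bound, the output neuron is wrong with probability at least $\epsilon$, so $\epsilon\le\delta\le1/n$. Theorem~\ref{thm:lower}, applied with average error $1/4$, gives $\Omega(\sqrt{2^n/\ln(1/\epsilon)})$ neurons. Its last statement covers $\epsilon<2^{-n}$. The resulting energy bound increases with $\ln\frac1\epsilon$, which is at least $\ln\frac1\delta$.
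\end{IEEEproof}

\section{Networks from Heterogeneous Neurons}\label{sec:het}
In \eqref{eq:Phi}, a synapse between layers is charged according to the failure probability of the neuron that feeds it. Under \eqref{eq:chi}, this charge is at most proportional to the energy of that neuron, apart from an additive $O(\ln n)$. This limits what an energy allocation can achieve.

\begin{theorem}\label{thm:energy}
Fix $\delta\in(0,1/2)$ and an energy-failure function satisfying \eqref{eq:chi}. Every $f$ has a homogeneous layered $\delta$-reliable network of energy $O(2^{n/2})$. For almost all $f$, a network with average error at most $\delta$ has energy
\begin{enumerate}
\item[(a)] $\Omega(2^{n/2}/\sqrt{\ln n})$ if it is homogeneous, or layered with one operating point per layer;
\item[(b)] $\Omega(2^{n/2}/\sqrt{\ln n})$ for any topology and allocation, if also $\chi(t)\ge\frac12(1+t)^{-\kappa}$;
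\item[(c)] $\Omega(2^{n/2}/n^{1/4})$ for any topology and allocation.
\end{enumerate}
The implied constants depend only on $\delta$ and $\chi$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, use Theorem~\ref{thm:upper} at a fixed operating point with $\epsilon\le1/4$ and $C\sqrt\epsilon\le\delta$.

For the lower bounds, suppose that the energy is at most $E$, where we may assume $2^{n/3}\le E\le2^{n/2}$. The network may contain very many neurons of tiny energy, so we first thin it. Neurons with $\epsilon_j\le1/4$ are kept. Independently, each other neuron is kept with probability $2(1-2\epsilon_j)$, and then its failure probability is changed to $1/4$. If it is not kept, it is frozen at a uniformly random constant. Averaged over these choices, neuron $j$ is wrong with probability $\epsilon_j$ whatever its inputs, so the output law on each $x$ is unchanged.

By \eqref{eq:chi}, $1-2\epsilon_j\le\kappa e_j$. So the expected number of kept neurons is at most $2\kappa E$. Fix $\delta'\in(\delta,1/2)$. By Markov's inequality, applied to both the error and the size, some outcome has average error at most $\delta'$ and at most $N=\lceil BE\rceil$ kept neurons, where $B\ge1$ depends only on $\kappa,\delta,\delta'$.

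If the output neuron, or a whole layer of a layered network, were frozen in this outcome, the output law would not depend on $x$. Almost all $f$ are nearly balanced, so the average error would exceed $\delta'$. We may thus absorb the frozen constants into thresholds and obtain a network of the same kind. Its failure probabilities satisfy $\epsilon_j'\ge\frac14\exp(-\kappa e_j)$, and hence
\begin{equation}\label{eq:budget}
\sum_{j\ \mathrm{kept}}\ln\frac n{\epsilon_j'}\le N\ln(4n)+\kappa E=O(E\ln n).
\end{equation}
By Lemma~\ref{lem:count}, this network has $\Phi=\Omega(2^n)$ for all valid parameters.

For (a), take $d=\lceil N/n\rceil$, and let $\theta_j$ be the common failure probability of the neurons in $I_j$. Use the general case for a homogeneous network and the layered case otherwise. Each neuron lies in at most $N$ of the sets $I_j$, so \eqref{eq:budget} gives $\Phi=O(E^2\ln n)$.

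For (b), at most $E/n$ neurons have energy above $n$. So $d=\lceil N/n\rceil$ and $\theta_j=\frac14(1+n)^{-\kappa}$ are valid in the general case, and again $\Phi=O(E^2\ln n)$.

For (c), at most $E/\sqrt n$ neurons have energy above $\sqrt n$. So $d=\lceil N/\sqrt n\rceil$ and $\theta_j=\frac14\exp(-\kappa\sqrt n)$ are valid in the general case, and $\Phi=O(E^2\sqrt n)$.
\end{IEEEproof}

\begin{remark}
These bounds suggest a design rule for storing unstructured data with exponential devices. Doubling the energy of every neuron doubles the number of bits per synapse in Theorem~\ref{thm:upper}, whereas doubling the number of neurons quadruples the number of synapses. Once the target reliability is met, further energy is better spent on more neurons.
\end{remark}

\section{Conclusion and Future Work}
The precision that a threshold network can extract from its weights is limited by the reliability of its neurons, even though the weights are stored perfectly. For almost all functions and $2^{-n}\le\epsilon\le1/n$, the limit is $\Theta(\log(1/\epsilon))$ bits per synapse. Under \eqref{eq:chi} and at fixed reliability, a perceptron of identical noisy neurons is within a factor $O(\sqrt{\log n})$ of the best layer-by-layer energy allocation for almost all functions.

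Two gaps remain. We expect that $\Theta(2^{n/2})$ neurons are needed at small constant noise. Our argument loses a factor $\sqrt{\log n}$, in part because long descriptions must be rare, which forces abstention probabilities to be polynomially small in $n$. We also expect that the factor $n^{1/4}$ in Theorem~\ref{thm:energy}(c) can be removed. The difficulty there is that reweighting the noise of unreliable neurons may also fix the rare faults of reliable ones.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:distance}]
Talagrand's inequality \cite{Talagrand} states that a convex $1$-Lipschitz function $\varphi$ of independent variables in $[-1,1]$, with median $M$, satisfies
\[
\Pr(|\varphi-M|\ge t)\le4\exp(-t^2/16).
\]
Apply it to $\varphi(z)=\dist(z,H)$. Integrating the tail gives $\Ex(\varphi-M)^2\le64$. If $P$ is the orthogonal projection onto $H^\perp$, then
\[
\Ex\varphi^2=\Ex\|Pz\|^2\ge\sum_iP_{ii}\operatorname{Var}(z_i)\ge4\theta(1-\theta)r\ge2\theta r .
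\]
Hence $M\ge\sqrt{2\theta r}-8\ge\sqrt{\theta r}$, since $\theta r\ge400$. Taking $t=\frac12\sqrt{\theta r}$ proves the lemma.
\end{IEEEproof}

\end{document}
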